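# A Short Proof of the Wasserstein Bound for Locally Stationary Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tinio, Alaya and Bouzebda state that the Nadaraya–Watson estimator of the conditional distribution of a locally stationary functional time series has expected Wasserstein error $\mathcal O\big(1/(T^{1/2}h\phi(h))+h\big)$. We give a short proof of this bound. After conditioning on the covariates, serial dependence matters only through the denominator of the estimator, and Chebyshev's inequality handles that. No blocking or exponential inequality is needed. The original proof relies on three conditions that its statement omits, and we show that the statement as printed is false. Our proof uses a weaker form of each condition and reaches the same rate with the same uniformity. Under a slightly stronger tail condition it gives a faster rate.

**Keywords:** Conditional distribution; Functional time series; Local stationarity; Nadaraya–Watson estimator; Wasserstein distance

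## 1 Introduction

Curves recorded one after another form a functional time series. Kernel methods apply to such data once densities are replaced by small ball probabilities [6]. When the law of the series drifts, one can use local stationarity in the sense of Dahlhaus [2]. In that setting, Nadaraya–Watson (NW) estimation of the conditional mean was studied by Vogt [13] for vector covariates and by Kurisu [8] for functional ones.

The NW weights also define an estimator of the whole conditional law, whose error can be measured in Wasserstein distance. For empirical measures on the line this distance is well understood [4, 1, 3]. For independent pairs, Dombry, Modeste and Pic [5, Proposition 1] bound the error of a locally weighted empirical measure by a bias term plus a term involving the sum of the squared weights.

Tinio, Alaya and Bouzebda consider locally stationary covariates, vector-valued in [10, 12] and functional in [11]. Theorem 1 of [11] is our subject. Its proof, the only one we know of, splits the numerator of the estimator into big blocks, small blocks and a remainder, and bounds thirteen sums. It treats the denominator with a result of [8] that rests on an exponential inequality for mixing arrays.

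**Contributions.** We prove the bound of [11, Theorem 1] from first principles. Given the covariates, the responses are independent, so it is enough to know that the denominator is rarely small. Under the bandwidth condition of [11], Chebyshev's inequality shows that it falls below half its mean with probability $o(h)$. This is smaller than the bias term.

The theorem cannot be proved exactly as printed, because it is false without further hypotheses (Proposition 1). Assumption A below supplies them, in weaker forms than those used tacitly in [11].

The tools are known. The conditioning step follows [5]. The two minima in (7) and (9) appear, for unweighted empirical measures, in [3, proof of Proposition 3.2]; see also [1, Theorem 3.5]. The lower bound on the mean of the denominator adapts [6, Lemma 4.4] and the stationary approximation arguments of [13, 8]. Our contribution is the observation that these tools suffice, together with the corrected statement.

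**Layout.** Section 2 fixes the setting, Section 3 states the results, and Section 4 describes the counterexamples. Appendices A and B contain the whole proof of the theorem. The counterexamples are constructed in Appendix C.

**Notation.** We write $a\lesssim b$ or $a=\mathcal O(b)$ if $a\le Cb$ for all large $T$, with $C$ independent of $T$, $t$ and $x$. We write $a\sim b$ if $a\lesssim b\lesssim a$. Also $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$.

## 2 Background on local stationarity and Wasserstein distance

### 2.1 Locally stationary time series

Let $\mathscr H$ carry a semi-metric $\mathsf D$, which is symmetric and satisfies the triangle inequality. The model of [11] is
$$Y_{t,T}=m^\star\big(\tfrac tT,X_{t,T}\big)+\varepsilon_{t,T},\qquad t=1,\dots,T. \tag{1}$$
The errors are i.i.d., integrable, centered, and independent of the $\mathscr H$-valued covariates $\mathbf X=(X_{1,T},\dots,X_{T,T})$. Let $\varepsilon$ be a generic error, with law $\nu$ and distribution function $G$. The conditional law $\pi_t^\star(\cdot|x)$ of $Y_{t,T}$ given $X_{t,T}=x$ has distribution function
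$$F_t^\star(y|x)=G\big(y-m^\star(\tfrac tT,x)\big).$$

**Definition 1.** The array $\{X_{t,T}\}$ is *locally stationary* with exponent $\rho>0$ if there are stationary processes $\{X_t(u)\}$, $u\in[0,1]$, and positive variables $U_{t,T}(u)$ such that
$$\mathsf D\big(X_{t,T},X_t(u)\big)\le\big(|\tfrac tT-u|+\tfrac1T\big)U_{t,T}(u)\ \text{ a.s.},\qquad \sup_{u,t,T}\mathbb E\big[U_{t,T}(u)^\rho\big]<\infty .$$

### 2.2 Wasserstein distance

For laws $P,Q$ on $\mathbb R$ and $r\ge1$, $W_r^r(P,Q)$ is the infimum of $\mathbb E|Z-Z'|^r$ over all couplings $(Z,Z')$ of $P$ and $Q$. Hence $|\int f\,dP-\int f\,dQ|\le W_1(P,Q)$ for every $1$-Lipschitz $f$. We also use the classical formula in terms of distribution functions [1]:
$$W_1(P,Q)=\int_{\mathbb R}|F_P(y)-F_Q(y)|\,dy. \tag{2}$$

### 2.3 Small ball probability

Let $B(x,r)$ be the closed ball with center $x$ and radius $r$. A function $\phi(r)$ will describe the order of its probability. For kernels that vanish at the edge of the ball, the relevant quantity is the average
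$$\bar\phi(h)=\frac1h\int_0^h\phi(r)\,dr .$$

### 2.4 Mixing condition

For $\sigma$-fields $\mathcal B$ and $\mathcal C$, put $\beta(\mathcal B,\mathcal C)=\mathbb E\sup_{C\in\mathcal C}|\mathbb P(C|\mathcal B)-\mathbb P(C)|$. For an array, $\beta(k)$ is the supremum over $t$ and $T$ of this coefficient between the variables up to time $t$ and those from time $t+k$ on. We set $\beta(0)=1$.

If $\xi$ and $\eta$ take values in $[0,1]$ and are measurable for $\mathcal B$ and $\mathcal C$ respectively, then
$$\operatorname{Cov}(\xi,\eta)\le\beta(\mathcal B,\mathcal C). \tag{3}$$
This is standard [9]. For indicators it follows from $\operatorname{Cov}(\mathbf 1_B,\mathbf 1_C)=\mathbb E[\mathbf 1_B(\mathbb P(C|\mathcal B)-\mathbb P(C))]$. In general, write $\xi=\int_0^1\mathbf 1_{\xi>s}\,ds$, and likewise for $\eta$.

## 3 Nadaraya–Watson estimation with Wasserstein distance

Let $K_1,K_2$ be kernels and let $h=h(T)\to0$ be a bandwidth.

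**Definition 2.** For given $t$ and $x$, set
$$k_a=\frac{K_1\big(\frac{t-a}{Th}\big)\,K_2\big(\frac{\mathsf D(x,X_{a,T})}{h}\big)}{\|K_1\|_\infty\|K_2\|_\infty}\in[0,1],\qquad S=\sum_{a=1}^Tk_a,\qquad \omega_a=\frac{k_a}{S}.$$
The NW estimator is $\hat\pi_t(\cdot|x)=\sum_a\omega_a\delta_{Y_{a,T}}$.

The case $S=0$ is left undefined in [11]. There we take $\omega_a=1/T$, as in [5]. Any probability weights depending only on $\mathbf X$ would do.

### 3.1 Assumptions

Assumptions 1–6 are those of [11], with the same numbers and with unused clauses removed. The blocking condition of [11] (Assumption 7 there) is not needed.

**Assumption 1 (Local stationarity).** Definition 1 holds for some $\rho>0$.

**Assumption 2 (Kernels).** $K_1$ is a Lipschitz probability density that vanishes outside $[-C_1,C_1]$. $K_2$ is bounded, vanishes on $(1,\infty)$, and satisfies $K_2(v)\ge c(1-v)$ on $[0,1]$ for some $c>0$.

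The last inequality follows from the conditions $K_2(1)=0$ and $K_2'\le-c$ imposed in [11].

**Assumption 3 (Small balls).** There are constants $C,C'>0$, a function $\psi\ge 0$, and a function $\phi$ that is absolutely continuous near $0$, such that for all $u\in[0,1]$, $x\in\mathscr H$ and $r>0$,
$$0<C'\phi(r)\psi(x)\le\mathbb P[X_t(u)\in B(x,r)]\le C\phi(r)\psi(x).$$

**Assumption 4 (Bandwidth).** $T^{1/2}h\phi(h)\to\infty$.

**Assumption 5 (Conditional distribution function).** For some $L_F>0$ and all $a,t,x,x',y$,
$$|F_a^\star(y|x')-F_t^\star(y|x)|\le L_F\big(\mathsf D(x,x')+\tfrac{|a-t|}T\big).$$

**Assumption 6 (Mixing).** The array $\{(X_{t,T},\varepsilon_{t,T})\}$ satisfies $\beta(k)\le Ak^{-\gamma}$ for some $A>0$ and $\gamma>2$.

The next assumption is not stated in [11].

**Assumption A.**

- (a) $\sup_{y>0}y^{3/2}\,\mathbb P[|\varepsilon|\ge y]<\infty$.
- (b) $\bar\phi(h)\gtrsim\phi(h)^{4/3}$.
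- (c) $(Th)^{\rho\wedge1}\bar\phi(h)\to\infty$.

Each part is weaker than something the proof in [11] uses.

*Part (a).* Appendix B.1 of [11] integrates over $y$ a bound that does not depend on $y$. This step requires bounded responses, whereas (a) allows infinite variance.

*Part (b).* Appendix C.2 of [11] replaces the expectation of the kernel by the probability of the ball. This requires $\bar\phi(h)\gtrsim\phi(h)$, which is condition (3.3) of [8] and holds when $\phi(r)\sim r^\tau$. Part (b) also covers $\phi(r)=\exp(-cr^{-\alpha})$, the form arising for fractional Brownian motion and the Ornstein–Uhlenbeck process. Indeed, with $\lambda^{-\alpha}=4/3$ we have $\bar\phi(h)\ge(1-\lambda)\phi(\lambda h)=(1-\lambda)\phi(h)^{4/3}$.

*Part (c).* Appendix C.1 of [11] bounds $\mathbb E[U_{t,T}(u)]$, which requires $\rho\ge1$. Since $Th\phi(h)^2\to\infty$ by Assumption 4, part (c) follows from (b) whenever $\rho\ge2/3$. If $\bar\phi(h)\gtrsim\phi(h)$, then $\rho\ge1/2$ is enough.

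### 3.2 Convergence in Wasserstein distance

Let $I_h=[C_1h,1-C_1h]$, and define
$$\mathcal R_T=\sup_{x\in\mathscr H,\ t/T\in I_h}\mathbb E\big[W_1\big(\hat\pi_t(\cdot|x),\pi_t^\star(\cdot|x)\big)\big],\qquad J=\int_{\mathbb R}\sqrt{G(y)(1-G(y))}\,dy .$$

**Theorem 1.** *Under Assumptions 1–6 and A,*
$$\mathcal R_T=\mathcal O\Big(\frac1{T^{1/2}h\phi(h)}+h\Big). \tag{4}$$
*If also $J<\infty$, then*
$$\mathcal R_T=\mathcal O\Big(\frac1{\sqrt{Th\bar\phi(h)}}+h\Big). \tag{5}$$

Bound (4) is the conclusion of [11, Theorem 1]. It is written there with $\mathcal O_{\mathbb P}$, which means the same because $\mathcal R_T$ is deterministic.

The integral $J$ is finite if $\varepsilon$ has a moment of some order above $2$. When $\bar\phi(h)\sim\phi(h)$, the first term of (5) improves on that of (4) by the factor $\sqrt{h\phi(h)}$.

The companion statements in [11] follow as well.

**Corollary 1.** *Under Assumptions 1–6 and A, bound (4) also holds, uniformly over $x\in\mathscr H$ and $t/T\in I_h$, for:*

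1. *$\mathbb E\big|\sum_a\omega_aY_{a,T}-m^\star(\frac tT,x)\big|$;*
2. *$\mathbb E[W_r^r(\hat\pi_t(\cdot|x),\pi_t^\star(\cdot|x))]$ for each $r\ge1$, if the responses are uniformly bounded;*
3. *$\|W_1(\hat\pi_t(\cdot|x),\pi_t^\star(\cdot|x))\|_{L_2}$, if $J<\infty$.*

**Remark 1.** Assumption 3, imposed at all centers and radii, forces $\inf\psi>0$ and makes $m^\star$ bounded (Appendix B.1). If it is assumed only for small radii and for centers in a set on which $\inf\psi>0$, the same proof gives Theorem 1 over that set, provided $m^\star$ is bounded. This boundedness is used only on the event $\{S=0\}$.

## 4 Counterexamples

Some restriction is needed on each of the noise tails, the function $\phi$, and the exponent $\rho$.

**Proposition 1.** *There are models satisfying Assumptions 1–7 of [11] for which (4) fails, of each of the following kinds.*

- *(a) The covariates are i.i.d., $\phi(r)\sim r^\tau$ near $0$ for some $\tau>0$, and $\mathbb P[|\varepsilon|>y]=y^{-\alpha}$ for $y\ge1$, with any given $\alpha\in(1,3/2)$.*
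- *(b) The covariates are i.i.d., the responses are bounded, and $\mathcal R_T$ does not even tend to $0$.*
- *(c) The responses are bounded, $\phi(r)\sim r^\tau$ near $0$ for some $\tau>0$, and $\rho$ is any given number in $(0,1/2)$.*

Thus the exponent $3/2$ in Assumption A(a) cannot be lowered, nor can the threshold $\rho\ge1/2$ for polynomial $\phi$. We do not claim that the exponent $4/3$ is optimal.

## 5 Conclusion

The Wasserstein bound of [11] reduces to estimates of the mean and the variance of the NW denominator. This reduction removes the blocking argument, identifies the hypotheses missing from the original statement, and gives the sharper bound (5).

## Appendix A. Proofs of the main results

Fix $x\in\mathscr H$ and $t/T\in I_h$, and put $\mu=\mathbb E[S]$. We use two auxiliary propositions, proved in Appendix B.

**Proposition 2.** *Under Assumptions 3 and 5, there are constants $c_0,L,\Delta_0>0$ such that:*

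- *(i) $\mathbb P[X_t(u)\in B(x,r)]\ge c_0\phi(r)$ for all $u,x,r$. In particular, $\phi$ is bounded.*
- *(ii) $|m^\star(\frac aT,x')-m^\star(\frac tT,x)|\le L\Delta$ for all $a,t,x,x'$ with $\Delta:=\mathsf D(x,x')+\frac{|a-t|}T\le\Delta_0$.*
- *(iii) $\sup_{a,x'}|m^\star(\frac aT,x')|\lesssim1$.*

**Proposition 3.** *Under Assumptions 1–4, 6 and A(c),*
$$\mu\gtrsim Th\bar\phi(h)\qquad\text{and}\qquad\operatorname{Var}(S)\lesssim\sqrt{Th\,\mu}.$$

### A.1 Proof of Theorem 1

*Step 1. The denominator is rarely small.* By Chebyshev's inequality, Proposition 3, and Assumptions A(b) and 4,
$$\mathbb P\big[S<\tfrac\mu2\big]\le\frac{4\operatorname{Var}(S)}{\mu^2}\lesssim\frac1{Th\,\bar\phi(h)^{3/2}}\lesssim\frac1{Th\,\phi(h)^2}=o(h). \tag{6}$$

*Step 2. Condition on the covariates.* Let $\hat\nu=\sum_a\omega_a\delta_{\varepsilon_{a,T}}$. Moving each atom $Y_{a,T}$ to $m^\star(\frac tT,x)+\varepsilon_{a,T}$ gives
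$$W:=W_1\big(\hat\pi_t(\cdot|x),\pi_t^\star(\cdot|x)\big)\le\sum_a\omega_a\big|m^\star(\tfrac aT,X_{a,T})-m^\star(\tfrac tT,x)\big|+W_1(\hat\nu,\nu).$$
If $S>0$, only indices with $\mathsf D(x,X_{a,T})\le h$ and $|a-t|/T\le C_1h$ carry weight. By Proposition 2(ii) and (iii), the sum is therefore $\lesssim h+\mathbf 1_{S=0}$.

Put $q=G(1-G)$ and $V=\sum_a\omega_a^2$. The distribution functions of $\hat\nu$ and $\nu$ differ at $y$ by $\sum_a\omega_a(\mathbf 1_{\varepsilon_{a,T}\le y}-G(y))$. Given $\mathbf X$, the terms of this sum are independent and centered. Its conditional $L_1$ norm is at most $2q(y)$, and its conditional variance is $Vq(y)$. So (2) gives
$$\mathbb E[W_1(\hat\nu,\nu)\,|\,\mathbf X]\le\Phi(V),\qquad\Phi(v):=\int_{\mathbb R}\min\big\{2q(y),\sqrt{vq(y)}\big\}\,dy. \tag{7}$$
The function $\Phi$ is nondecreasing and bounded by $2\mathbb E|\varepsilon|$. Since $k_a^2\le k_a$, we have $V\le1/S\le2/\mu$ on the event $\{S\ge\mu/2\}$. Hence, by (6),
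$$\mathbb E[W]\lesssim h+\Phi(2/\mu)+\mathbb P\big[S<\tfrac\mu2\big]\lesssim h+\Phi(2/\mu). \tag{8}$$

*Step 3. Evaluate $\Phi$.* Since $\Phi(v)\le J\sqrt v$, (8) and Proposition 3 give (5).

For (4), Assumption A(a) gives $q(y)\lesssim|y|^{-3/2}$. Splitting the integral at $|y|=h^{-2}$,
$$\Phi(2/\mu)\lesssim\frac1{\sqrt\mu}\int_0^{h^{-2}}y^{-3/4}\,dy+\int_{h^{-2}}^\infty y^{-3/2}\,dy=\frac4{\sqrt{\mu h}}+2h .$$
Finally, $\mu h\gtrsim Th^2\phi(h)^{4/3}\gtrsim Th^2\phi(h)^2$, because $\phi$ is bounded. No constant depends on $t$ or $x$, so (4) follows. ∎

### A.2 Proof of Corollary 1

(1) The means of two laws differ by at most their $W_1$ distance.

(2) By Proposition 2(iii), $m^\star$ is bounded, and hence so is $\varepsilon$. Both laws then live on a fixed interval, of length $\ell$ say, and $W_r^r\le\ell^{r-1}W_1$.

(3) In Step 2, Minkowski's integral inequality gives $\mathbb E[W_1(\hat\nu,\nu)^2|\mathbf X]\le J^2V$. Since $V\le1$,
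$$\mathbb E[W^2]\lesssim h^2+\frac1\mu+\mathbb P\big[S<\tfrac\mu2\big]\lesssim h^2+\frac1{Th\phi(h)^2}.$$
Take square roots and use $h\le1$. ∎

## Appendix B. Proofs of Propositions 2 and 3

### B.1 Proof of Proposition 2

(i) Fix $x_0\in\mathscr H$. Assumption 3 gives $C'\phi(r)\psi(x_0)\le1$, and hence
$$\mathbb P[X_t(u)\in B(x,r)]\le\frac{C\psi(x)}{C'\psi(x_0)}.$$
Letting $r\to\infty$ shows that $\psi(x)\ge C'\psi(x_0)/C>0$ for every $x$. Take $c_0=C'\inf\psi$.

(ii) Let $d$ be the difference to be bounded, and suppose $d>0$. By Assumption 5, every interval $(y,y+d]$ has $\nu$-mass at most $L_F\Delta$. Choose $M$ with $\nu((-M,M])\ge1/2$. At most $2M/d+1$ such intervals are needed to cover $(-M,M]$, so
$$\tfrac12\le(2M/d+1)L_F\Delta .$$
For $\Delta\le\Delta_0:=1/(4L_F)$, this gives $d\le8ML_F\Delta$.

(iii) By (i), the number of disjoint balls of radius $\Delta_0/2$ is bounded. Let $x_1,\dots,x_n$ be the centers of a maximal disjoint family. Every $x'$ lies within $\Delta_0$ of some $x_i$. For $T\ge1/\Delta_0$, apply (ii) to pass from $x'$ to $x_i$, and then from time $a/T$ to time $1$ in steps of $1/T$. This gives
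$$|m^\star(\tfrac aT,x')|\le\max_i|m^\star(1,x_i)|+L(\Delta_0+1).\qquad∎$$

### B.2 Proof of Proposition 3

*The mean.* Let $g(v)=(1-v)_+$ and $\theta=\rho\wedge1$. On $[0,\infty)$ we have $K_2\ge cg$ and
$$|g(v)-g(v')|\le1\wedge|v-v'|\le|v-v'|^\theta.$$
By Assumption 1, $\mathsf D(x,X_{a,T})$ and $\mathsf D(x,X_a(\frac aT))$ differ by at most $U_{a,T}(\frac aT)/T$. Since $g(v/h)=h^{-1}\int_0^h\mathbf 1_{v\le r}\,dr$, Proposition 2(i) gives
$$\mathbb E\,g\Big(\frac{\mathsf D(x,X_{a,T})}h\Big)\ge\frac1h\int_0^h\mathbb P\big[X_a(\tfrac aT)\in B(x,r)\big]\,dr-\frac{\mathbb E[U_{a,T}(\frac aT)^\theta]}{(Th)^\theta}\ge c_0\bar\phi(h)-\mathcal O\big((Th)^{-\theta}\big).$$
By Assumption A(c), this is $\gtrsim\bar\phi(h)$, uniformly in $a$.

Because $t/T\in I_h$, we have $\sum_{a=1}^TK_1(\frac{t-a}{Th})=\sum_{j\in\mathbb Z}K_1(\frac j{Th})$. Assumption 4 and the boundedness of $\phi$ give $Th\to\infty$, so this Riemann sum equals $Th(1+o(1))$. Hence $\mu\gtrsim Th\bar\phi(h)$.

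*The variance.* Since $0\le k_a,k_b\le1$, we have $\operatorname{Cov}(k_a,k_b)\le\mathbb E[k_a]$. Combining this with (3),
$$\operatorname{Cov}(k_a,k_b)\le\min\big\{\mathbb E[k_a],\beta(|a-b|)\big\}\le\sqrt{\mathbb E[k_a]\,\beta(|a-b|)}. \tag{9}$$
The series $\sum_j\sqrt{\beta(j)}$ converges because $\gamma>2$. At most $2C_1Th+1$ of the numbers $\mathbb E[k_a]$ are nonzero. By the Cauchy–Schwarz inequality,
$$\operatorname{Var}(S)\lesssim\sum_a\sqrt{\mathbb E[k_a]}\lesssim\sqrt{Th\,\mu}.\qquad∎$$

**Remark 2.** For bounded responses, (4) does not need the independence built into model (1). Drop (1), impose Assumption 6 on $\{(X_{t,T},Y_{t,T})\}$, and replace A(a) by the condition that all the laws $\pi_t^\star(\cdot|x)$ live on $[-M,M]$.

The variance bound above applies equally to $S_y=\sum_ak_a\mathbf 1_{Y_{a,T}\le y}$. So $Z_y=S_y-F_t^\star(y|x)S$ has variance $\lesssim\sqrt{Th\,\mu}$, while $|\mathbb E[Z_y]|\lesssim h\mu$ by Assumption 5. The error of the estimated distribution function at $y$ is at most $2|Z_y|/\mu+\mathbf 1_{S<\mu/2}$. By the computation in (6), its expectation is $\lesssim h+(Th\phi(h)^2)^{-1/2}$. Integrating over $[-M,M]$ gives (4).

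## Appendix C. Proof of Proposition 1

The three examples share one construction. Let $\mathscr H=\{0,1\}^{\mathbb N}$, and choose radii $1=r_0>r_1>\cdots\to0$. For $x\ne x'$, put $\mathsf D(x,x')=r_j$, where $j$ is the length of their longest common prefix. This is an ultrametric.

Let $X_t(u)=\xi_t$ be i.i.d. uniform on $\mathscr H$. Let $\phi$ interpolate linearly between the values $\phi(r_j)=2^{-j}$, with $\phi(0)=0$ and $\phi=1$ on $[1,\infty)$. Then $\phi$ is absolutely continuous and
$$\phi(r)/2\le\mathbb P[\xi_t\in B(x,r)]\le\phi(r),$$
so Assumption 3 holds with $\psi=1$.

Take $K_1(v)=(1-|v|)_+$, and $K_2(v)=2(1-v)_+$ for $v\ge0$. The observations will be independent, so all mixing conditions of [11] hold. The blocking condition of [11] amounts to $Th\phi(h)\to\infty$, which follows from Assumption 4.

Fix $x\in\mathscr H$ and $t=\lfloor T/2\rfloor$. In (a) and (b), take $X_{a,T}=\xi_a$ and $m^\star=0$. Then Assumption 5 holds, and Assumption 1 holds for every $\rho$.

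**(a)** This is the usual heavy-tail obstruction; compare [7, Section 1.2]. Let $\varepsilon$ be symmetric with the stated tail. Choose $0<\tau<3/\alpha-2$, $r_j=2^{-j/\tau}$ and $h=T^{-1/4}$. Since $\tau<1$, Assumption 4 holds, and the rate in (4) is of order $T^{-(1-\tau)/4}$.

Put $R=(6Th)^{1/\alpha}$. At most $3Th$ indices satisfy $|a-t|<Th$. With probability at least $1/2$, all their responses lie in $[-R,R]$. Also $\mathbb P[S=0]\to0$ by (6), which does not use A(a). So with probability at least $1/2-o(1)$ the estimator lives on $[-R,R]$, and then (2) gives
$$W\ge\int_R^\infty y^{-\alpha}\,dy\sim T^{-(3-3/\alpha)/4}.$$
Since $3-3/\alpha<1-\tau$, bound (4) fails.

**(b)** Let $\varepsilon$ be uniform on $[-1,1]$. For $n\ge0$, put $j_n=5^n$, $h_n=2^{-j_n}$ and $T_n=h_n^{-6}$. Set $r_{j_n}=h_n$. For $j_n<j<j_{n+1}$, choose the $r_j$ strictly decreasing inside $(h_n(1-T_n^{-2}),h_n)$. Use $h=h_n$ for $T_n\le T<T_{n+1}$. Then $\phi(h)=h$ and $T^{1/2}h\phi(h)\ge1/h\to\infty$.

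Now take $T=T_n$. There are $2Th-1$ indices with $|a-t|<Th$. Each of their covariates falls in $B(x,h^5)$ with probability $h^5=1/(Th)$. With probability tending to $2e^{-2}$, exactly one of them does.

On that event, this index has $k_a\ge(1-h^4)/(Th)\ge1/(2Th)$. Each of the others has $k_b\le T^{-2}$, and these sum to at most $2h/T\le1/(2Th)$. So $\hat\pi_t(\cdot|x)$ has an atom $z$ of mass at least $1/2$. Testing against $f(y)=(\frac12-|y-z|)_+$ gives $W\ge\frac14-\frac18=\frac18$. Hence $\mathcal R_{T_n}$ stays bounded away from $0$.

**(c)** Let $\varepsilon$ be uniform on $[-1,1]$ and $m^\star(u,\cdot)=\mathsf D(x,\cdot)$, so that Assumption 5 holds with $L_F=1/2$. Choose $\tau$ so large that $\rho<\tau/(2\tau+4)$. Put $r_j=2^{-j/\tau}$ and $h=T^{-1/(2\tau+4)}$. Then $T^{1/2}h\phi(h)\sim1/h$, so Assumption 4 holds and the rate in (4) is of order $h$.

Let $s$ be the largest $r_j$ not exceeding $T^{-\rho/\tau}$. Then $s/h\to\infty$. Pick $z$ with $\mathsf D(x,z)=s$. Set $X_{a,T}=z$ if $\mathsf D(x,\xi_a)<s$, and $X_{a,T}=\xi_a$ otherwise. Definition 1 holds with $U_{a,T}(u)=1+Ts\,\mathbf 1_{\mathsf D(x,\xi_a)<s}$, since
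$$\mathbb E[U_{a,T}(u)^\rho]\le1+(Ts)^\rho s^\tau\le2 .$$

Every response has conditional mean at least $s$ given $\mathbf X$, while $\pi_t^\star(\cdot|x)$ is centered. So $\mathbb E[W]\ge s$ for any probability weights depending only on $\mathbf X$, and (4) fails. ∎
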